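# Sensitivity of multipliers in infinite programming problems of order four and higher

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the solution and the measure multiplier of an infinite programming problem depend on a parameter. The index set is a domain of dimension two or three, the constraint map is a submersion into $H^2$, the active set is interior, and the slack solves a fourth order equation whose load obeys a sign condition. With no assumption on the shape of the active set, we prove that the constraint is twice epi-differentiable and we compute its second order term. If a second order sufficient condition holds and an auxiliary problem has a unique solution, then the solution and the multiplier are directionally differentiable. Order four is the limit. For every $m\ge3$ we construct an obstacle problem for $(-\Delta)^m$ in a three-dimensional ball, with polynomial data and the strict sign condition, for which no sequence of difference quotients converges in norm.

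**Keywords** Infinite programming · Lagrange multipliers · Sensitivity analysis · Higher order obstacle problems · State constraints

## 1 Introduction

Consider the family of infinite programming problems

$$
\begin{aligned}
&\text{minimize } f(x,t)\\
&\text{subject to } g_\alpha(x,t)\le 0,\quad \alpha\in A,
\end{aligned}\tag{IP$_t$}
$$

where $x$ belongs to a Hilbert space $X$, the set $A\subset\mathbb R^n$ is compact and $t\ge0$ is a parameter. Its multipliers are Radon measures on $A$. De Oliveira, dos Santos, Osuna-Gómez and Rojas-Medar [8] gave first and second order optimality conditions in terms of such measures. In their Remark 1 they left the sensitivity analysis of the multipliers for later work. That question is the subject of this paper.

The answer depends on the function space in which the constraint $\alpha\mapsto g_\alpha$ lives. For $H^1_0$ it was given by Mignot [15] and Haraux [13]. The cone of nonnegative functions is then polyhedric, and the solution and multiplier of the obstacle problem are always directionally differentiable. See Blomeyer and Christof [2] for a recent parabolic result.

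Plates over an obstacle and distributed elliptic control with state constraints lead to $H^2$, where the lattice operations used by Mignot are not available. Rao and Sokołowski [16], Sokołowski [18] and Figueiredo and Leal [10] obtained derivatives for plates in situations where polyhedricity still holds. In general the constraint contributes a second order term, the envelope-like effect of Kawasaki [14]. The classical formulas for this term assume a regular active set; see Bonnans and Shapiro [3]. The sufficient conditions of Casas, de los Reyes and Tröltzsch [5] do not contain it.

By results of Do [9] and of Christof and Wachsmuth [6, 7], the whole matter reduces to the twice epi-differentiability of the constraint. This property can fail for a convex set even in the plane (Shapiro [17]). To our knowledge it has not been established in the literature for $H^2$ without information on the unknown active set.

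We establish it, for $n=2,3$ and an interior active set, under a sign condition on the load. For a plate with smooth data, load $p$ and obstacle $\psi$, the condition is $p+\Delta^2\psi\ge0$ near the contact set. It holds, for instance, when a plate is pressed onto a flat support. If $w$ is the slack and $\mu$ the multiplier, the second order term in a critical direction $h$ is

$$\int\frac{|\nabla h|^2}{\Delta w}\,d\mu .$$

The main step shows that finiteness of this integral forces $\nabla h$ to vanish at the degenerate contact points outside a set of zero *capacity*. The integral itself only sees sets of positive $\mu$-measure.

We then show that the result cannot be extended to higher order, even for polynomial data, a strict sign condition and a contact set which is a circle in $\mathbb R^3$. Consequently, for obstacle problems for $(-\Delta)^m$ in three dimensions under the sign condition, directional differentiability always holds if and only if $m\le2$. We do not treat loads of the opposite sign, index sets of dimension $n\ge4$, or planar problems with $m\ge3$.

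Section 2 contains the hypotheses and two regularity lemmas. The second order term is computed in Sect. 3. In Sect. 4.1 we deduce the sensitivity theorem and apply it to plates and to optimal control. The counterexample is in Sect. 4.2.

## 2 Preliminaries

Write $G(x,t)$ for the function $\alpha\mapsto g_\alpha(x,t)$. Until Sect. 4.2 we use the following hypotheses.

- **(H1)** $A$ is the closure of a bounded Lipschitz domain in $\mathbb R^n$, with $n\in\{2,3\}$. The maps $f:X\times\mathbb R\to\mathbb R$ and $G:X\times\mathbb R\to H^2(A)\subset C(A)$ are of class $C^2$.
- **(H2)** $\bar x$ is a Karush–Kuhn–Tucker solution of (IP$_0$) with multiplier $\mu\ge0$, and $G_x(\bar x,0)$ maps $X$ onto $H^2(A)$. The active set $Z=A(\bar x)$ is nonempty and lies in the interior of $A$.
- **(H3)** The slack $w=-G(\bar x,0)\ge0$ satisfies $\Delta^2w=c_0\mu-\varphi$ in an open set $O$ with $Z\subset O\subset A$. Here $c_0>0$ is a constant and $\varphi\in L^\infty(O)$.

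We put $S=\operatorname{supp}\mu\subset Z$ and $v=\Delta w$. By Lemma 1 below, $v$ is defined at every point of $O$. We denote by $(u)_B$ the mean of $u$ over a ball $B$. The sign condition is the following.

- **(H4)** At each $\alpha\in S$ with $v(\alpha)=0$, one of the following holds:
  - (a) $\liminf_{r\to0}(\varphi)_{B_r(\alpha)}>0$;
  - (b) near $\alpha$ we have $\varphi=\varphi_0+\varphi_1w$, with $0\le\varphi_0\in C^\infty$ and $0\le\varphi_1\in L^\infty$.

All assertions of Sects. 2 and 3 are invariant under multiplication of $\mu$ by a positive constant. In their proofs we therefore take $c_0=1$.

Capacity refers to $H^1(\mathbb R^n)$. A set of zero capacity is called polar, and "q.e." means outside a polar set. We use these standard facts; see [1].

- **(P1)** A function in $H^1$ has Lebesgue points q.e. We identify it with its Lebesgue values, which form a quasi-continuous function. A convergent sequence in $H^1$ has a subsequence converging q.e.
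- **(P2)** If $\Lambda$ is a finite measure, then $\int_0^1\Lambda(B_r(\alpha))r^{1-n}dr<\infty$ q.e. In particular $r^{2-n}\Lambda(B_r(\alpha))\to0$ q.e.
- **(P3)** Countable sets in $\mathbb R^2$ and Lipschitz curves in $\mathbb R^3$ are polar.
- **(P4)** A positive measure in $H^{-1}$ does not charge polar sets, and it acts on $H^1$ by integration.

We also need Hedberg's spectral synthesis theorem [1, Theorem 9.1.3], in this form.

- **(P5)** Suppose that $h\in H^2(\mathbb R^n)$, with $n\le3$, vanishes on a closed set $S$ and that $\nabla h=0$ q.e. on $S$. Then there are $\eta_j\in C_c^\infty(\mathbb R^n\setminus S)$ with $0\le\eta_j\le1$ and $\eta_jh\to h$ in $H^2$.

If $\bar w(r)$ and $\bar v(r)$ are the means of $w$ and $v$ over $\partial B_r(\alpha)$, then

$$\bar w(r)=w(\alpha)+r^2\int_0^1k(s)\,\bar v(rs)\,ds,\tag{1}$$

where $k$ is a fixed positive integrable function. The next lemma is essentially due to Frehse [11, 12] and to Caffarelli and Friedman [4]. We include a proof in the form we need.

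**Lemma 1** *Assume (H1)–(H3), with $\varphi$ only in $L^2(O)$. Then $w\in C^{1,1}_{\rm loc}(O)\cap H^3_{\rm loc}(O)$ and $\mu\in H^{-1}$. The field $\nabla w$ is differentiable at every point of $O$. The function $v=\operatorname{tr}D^2w$ is upper semicontinuous and is everywhere the limit of its spherical means. On $Z$ we have $\nabla w=0$ and $D^2w\ge0$.*

*Proof* Let $\Phi$ be the fundamental solution of $\Delta^2$. Thus $\Phi=-|\alpha|/8\pi$ for $n=3$ and $\Phi=|\alpha|^2\log|\alpha|/8\pi$ for $n=2$. Let $\Gamma$ be the fundamental solution of $-\Delta$. Then $\Delta\Phi+\Gamma$ is constant, and $|D^2\Phi|\le C(1+|\Gamma|)$ on bounded sets.

We have $w-\Phi*\mu\in H^4_{\rm loc}(O)\subset C^2(O)$. Hence $v$ equals $-\Gamma*\mu$ plus a continuous function. It is upper semicontinuous and is the limit of its means.

At a point of $Z$, formula (1) and $w\ge0$ give $v\ge0$. So $\Gamma*\mu$ is bounded above on $S$. If $\alpha'$ is a point of $S$ nearest to $\alpha$, then $|\alpha'-\beta|\le2|\alpha-\beta|$ for all $\beta\in S$. It follows that $|\Gamma|*\mu$ is locally bounded on $\mathbb R^n$. Therefore $D^2w$ is locally bounded and $\mu$ has finite energy. This gives $\mu\in H^{-1}$ and $w\in H^3_{\rm loc}$.

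Finally, considering the cases $|\beta|\ge2|z|$ and $|\beta|<2|z|$ separately, one finds

$$|\nabla\Phi(\beta+z)-\nabla\Phi(\beta)|\le C|z|\,(1+|\Gamma(\beta)|)$$

for bounded $\beta$ and small $z$. By dominated convergence, $\nabla w$ is differentiable everywhere. The assertions on $Z$ hold because its points minimize $w$. □

**Lemma 2** *Assume (H1)–(H3) and let $h\in H^2(A)$. Then $h$ is differentiable at q.e. interior point $\alpha$, with derivative $\nabla h(\alpha)$. If $h=0$ on $S$, then $D^2w\,\nabla h=v\,\nabla h$ q.e. on $S$.*

*Proof* On $B_r(\alpha)$, the function $h$ differs from an affine function with gradient $(\nabla h)_{B_r(\alpha)}$ by at most $Cr^{2-n/2}\|D^2h\|_{L^2(B_r(\alpha))}$. This is $o(r)$ q.e. by (P2), and (P1) gives the first assertion.

Consider the points of $S$ at which the contingent cone of $S$ spans a space of dimension at most $n-2$. For $n=2$ these points are isolated in $S$. For $n=3$ each of them belongs to one of the countably many sets

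$$\{\alpha\in S:\ |\beta-\alpha|\le2|(\beta-\alpha)\cdot e|\ \text{ for all }\beta\in S\cap B_{1/j}(\alpha)\},$$

where $e$ runs over a countable dense set of unit vectors and $j\in\mathbb N$. These sets are locally Lipschitz graphs over a line. By (P3), the points in question form a polar set.

At q.e. other point of $S$, both $\nabla h$ and $D^2w$ annihilate the contingent cone, because $h$ and $\nabla w$ vanish on $S$. They therefore annihilate a common hyperplane $e^\perp$. So $D^2w=v\,e\otimes e$ and $\nabla h$ is parallel to $e$. □

## 3 The second order term

**Definition 1** For $t>0$ and $h\in H^2(A)$ let

$$Q_t(h)=\frac2t\int h\,d\mu\quad\text{if } w+th\ge0\text{ on }A,\qquad Q_t(h)=+\infty\quad\text{otherwise}.$$

The critical cone is $\mathcal C=\{h\in H^2(A): h\ge0\text{ on }Z,\ h=0\text{ on }S\}$. We set

$$Q(h)=\int\frac{|\nabla h|^2}{v}\,d\mu\quad\text{if }h\in\mathcal C,\qquad Q(h)=+\infty\quad\text{otherwise},$$

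with the conventions $0/0=0$ and $a/0=+\infty$ for $a>0$.

The functionals $Q_t$ are convex and nonnegative. They are the second order difference quotients of the indicator function of the cone $\{y\ge0\}$. We shall prove that they converge to $Q$ in the sense of Mosco.

### 3.1 The lower estimate

**Proposition 1** *Assume (H1)–(H3). If $t_j\downarrow0$ and $h_j\rightharpoonup h$ in $H^2(A)$, then $\liminf Q_{t_j}(h_j)\ge Q(h)$.*

*Proof* We may suppose that $Q_{t_j}(h_j)$ is bounded. Then $h_j\ge0$ on $Z$ and $\int h_j\,d\mu\to0$. Since $h_j\to h$ uniformly, $h\in\mathcal C$.

Let $\xi\in C_c^\infty(O;\mathbb R^n)$ and put

$$u_j(\alpha)=\frac{h_j(\alpha)-h_j(\alpha-t_j\xi(\alpha))}{t_j}=\int_0^1\xi(\alpha)\cdot\nabla h_j(\alpha-st_j\xi(\alpha))\,ds .$$

This sequence is bounded in $H^1$ and converges to $\xi\cdot\nabla h$ in $L^2$, hence weakly in $H^1$. Evaluate $w+t_jh_j\ge0$ at $\alpha-t_j\xi(\alpha)$ and integrate:

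$$Q_{t_j}(h_j)\ge2\int u_j\,d\mu-\frac2{t_j^2}\int w(\alpha-t_j\xi(\alpha))\,d\mu .$$

By Lemma 1, the right side tends to $\int(2\xi\cdot\nabla h-D^2w\,\xi\cdot\xi)\,d\mu$. This is at least $\int(2\xi\cdot\nabla h-v|\xi|^2)\,d\mu$. By bounded approximation, the resulting inequality holds for all bounded Borel fields $\xi$. The supremum over these is $Q(h)$. □

### 3.2 Degenerate contact points

The sign condition is used only in the next result.

**Proposition 2** *Assume (H1)–(H4). If $Q(h)<\infty$, then $\nabla h=0$ q.e. on $\{\alpha\in S: v(\alpha)=0\}$.*

*Proof* The measure $\Lambda=v^{-1}|\nabla h|^2\mu+|D^2h|^2d\alpha$ is finite. Suppose that the assertion fails. By (P1), (P2) and Lemma 2 there is a point of $S$, which we take as the origin, with the following properties:

- $v(0)=0$;
- $h$ is differentiable at $0$, and $(\nabla h)_{B_r}\to\nabla h(0)\ne0$;
- $\varepsilon(r)=r^{2-n}\Lambda(B_r)$ satisfies $\int_0^1\varepsilon(r)\,dr/r<\infty$.

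For small $r$ define

$$M(r)=\int_0^r\frac{\mu(B_s)}{s^{n-1}}\,ds,\qquad \Pi(r)=\int_0^r\frac1{s^{n-1}}\int_{B_s}\varphi\,d\alpha\,ds,$$

$$N(r)=r^{-2}\sup_{B_r}w,\qquad \Theta(r)=r^2\|\varphi\|_{L^\infty(B_r)} .$$

The function $M$ is finite because $v(0)$ is finite. By (H4), $\Pi$ is nonnegative and nondecreasing near $0$.

*Step 1: bounds in terms of $M$.* Since $\Delta v=\mu-\varphi$ and $v(0)=0$, the mean $\bar v(r)$ is a fixed positive multiple of $M(r)-\Pi(r)$. Formula (1) and $w\ge0$ then give

$$(w)_{B_r}\le Cr^2M(r),\qquad \Pi(r/2)\le CM(r).\tag{2}$$

Rescale $B_{2r}$ to $B_2$. There, write $w$ as the potential $\Phi*((\mu-\varphi)1_{B_2})$ plus a biharmonic function. On bounded sets $\Phi$ is bounded and $\Delta\Phi$ is bounded above. Interior estimates for the biharmonic part yield

$$N(r)+\sup_{B_r}v\le C\big(r^{-2}(w)_{B_{2r}}+r^{2-n}\mu(B_{2r})+\Theta(2r)\big)\le C\big(M(4r)+\Theta(2r)\big).\tag{3}$$

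*Step 2: a bound for the mass.* Take any $V>\sup_{B_{2r}}v+\Theta(2r)$. On $B_{2r}$ put

$$u=2V-v-\|\varphi\|_{L^\infty(B_{2r})}\frac{|\alpha|^2}{2n}.$$

Then $u\ge V$ and $-\Delta u\ge\mu$. Also $u\le2V$ on $S$, because $v\ge0$ there. Testing with $\zeta^2/u$ gives Picone's inequality

$$\int\zeta^2d\mu\le2V\int\frac{\zeta^2}{u}\,d(-\Delta u)\le2V\int|\nabla\zeta|^2 .$$

It holds first for $\zeta\in C_c^\infty(B_{2r})$, and then for all $\zeta\in H_0^1(B_{2r})$ by Fatou's lemma.

Apply it to a cutoff of $\nabla h-a_r$, where $a_r=(\nabla h)_{B_{2r}}$, and use Poincaré's inequality. We obtain

$$\int_{B_r}|\nabla h-a_r|^2d\mu\le CV\Lambda(B_{2r}).$$

Moreover $\int_{B_r}|\nabla h|^2d\mu\le V\Lambda(B_r)$, since $v\le V$. Hence $|a_r|^2\mu(B_r)\le CV\Lambda(B_{2r})$. As $a_r\to\nabla h(0)\neq0$, estimate (3) gives

$$r^{2-n}\mu(B_r)\le C\varepsilon(2r)\big(M(8r)+\Theta(4r)\big).$$

Integrate with respect to $dr/r$, using that $M$ and $\Theta$ are nondecreasing. This yields

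$$M(r)\le o(1)\big(M(8r)+\Theta(4r)\big)\qquad(r\to0).\tag{4}$$

*Step 3: decay.* Suppose that $|\varphi|\le C(|\alpha|^k+w)$ near $0$ for some integer $k\ge0$. Then $\Theta(r)\le C(r^{k+2}+r^4N(r))$. By (3) and (4), the function $E=M+N$ satisfies

$$E(r)\le o(1)E(32r)+Cr^{k+2}.$$

Iteration gives $E(r)=O(r^{k+2})$. Using (4) once more, we conclude that

$$N(r)=O(r^{k+2}),\qquad M(r)=o(r^{k+2}).\tag{5}$$

In case (a), take $k=0$. In case (b), if $\varphi_0$ vanishes to finite order at $0$, let $k$ be this order; the leading Taylor polynomial of $\varphi_0$ is then nonnegative and nonzero. In both situations $\Pi(r)\ge cr^{k+2}$ with $c>0$. This contradicts (2) and (5).

*Step 4: flat loads.* There remains case (b) with $\varphi_0$ vanishing to infinite order. Then (5) holds for every $k$, so $w$ vanishes to infinite order at $0$.

Let $e=-\nabla h(0)/|\nabla h(0)|$. Since $h(0)=0$, we have $h<0$ in a truncated cone

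$$\mathcal K=\{0<|\alpha|<r_0,\ \alpha\cdot e>|\alpha|/2\}.$$

As $h\ge0$ on $Z$, this cone misses $Z$. So $w>0$ and $\Delta v=-\varphi\le0$ in $\mathcal K$. The spherical means of $v$ are nonincreasing there. By (1), the function $\rho\mapsto\rho^{-2}(w)_{B_\rho(\beta)}$ is nonincreasing as long as $B_\rho(\beta)\subset\mathcal K$.

Let $\beta_j=(9/10)^jr_0e/2$, and let $B^j$ be the ball with centre $\beta_j$ and radius $|\beta_j|/10$. Then $B^j\subset B_{|\beta_j|/5}(\beta_{j+1})\subset\mathcal K$. Hence $(w)_{B^j}\le C(w)_{B^{j+1}}$, and so $(w)_{B^j}\ge C^{-j}(w)_{B^0}>0$. This is incompatible with vanishing to infinite order. □

### 3.3 The upper estimate

Fix a sequence $t_j\downarrow0$ and put

$$Q^+(h)=\inf\Big\{\limsup_jQ_{t_j}(h_j):\ h_j\to h\text{ in }H^2(A)\Big\}.$$

By a diagonal argument, the infimum is attained and $Q^+$ is lower semicontinuous. If $\mu=0$, then $Q^+(h+\sigma)=0$ for every $h\in\mathcal C$ and every constant $\sigma>0$, so $Q^+=Q$. We therefore assume $S\neq\emptyset$.

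We use averaging at a variable scale, a classical device in extension theory. Let $\delta$ be a regularized distance to $S$ [19, Chapter VI]. It is smooth off $S$, is comparable to $\operatorname{dist}(\cdot,S)$, and satisfies $|\nabla\delta|+\delta|D^2\delta|\le C$. Let $\rho=c(1+|\alpha|^2)^{-n-2}$ have integral one, and let $\rho_s=s^{-n}\rho(\cdot/s)$. For $u\in H^1(\mathbb R^n)$ define

$$Tu(\alpha)=(\rho_{\delta(\alpha)}*u)(\alpha)\quad(\alpha\notin S),\qquad Tu=u\ \text{ on }S.$$

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. For $i=1,2$, the derivatives of order $i$ of $\rho_s(\alpha)$ with respect to $(\alpha,s)$ are bounded by $Cs^{-i}\rho_s$ and have zero integral in $\alpha$. Poincaré's inequality on dyadic balls gives

$$\rho_s*|u-(u)_{B_s(\alpha)}|\,(\alpha)\le Cs\,\mathcal M\nabla u(\alpha).$$

Consequently, almost everywhere off $S$,

$$|Tu-u|\le C\delta\,\mathcal M\nabla u,\qquad |\nabla Tu|+\delta|D^2Tu|\le C\min\{\mathcal M\nabla u,\ \delta^{-1}T|u|\}.\tag{6}$$

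To cross $S$ we use the smooth functions $\delta_\epsilon=\epsilon+\delta\,\vartheta(\delta/\epsilon)$. Here $\vartheta:[0,\infty)\to[0,1]$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. The functions $\delta_\epsilon$ are comparable to $\delta+\epsilon$ and satisfy the same derivative bounds as $\delta$. The corresponding operators $T_\epsilon$ satisfy (6), with $\delta_\epsilon$ in place of $\delta$, on all of $\mathbb R^n$ and uniformly in $\epsilon$.

By the first inequality in (6), and by (P2) applied to $(\mathcal M\nabla u)^2d\alpha$, quasi every $\alpha\in S$ is a Lebesgue point of $Tu$ with value $u(\alpha)$. We combine this with an elementary product rule. Suppose that $\chi$ is bounded with Lebesgue value $\chi(\alpha)$, that $k(\alpha)=0$, and that both $k$ and $\chi k$ are differentiable at $\alpha$. Then

$$\nabla(\chi k)(\alpha)=\chi(\alpha)\nabla k(\alpha).\tag{7}$$

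For $j\ge2$ let $\theta_j(s)=\vartheta(js)(1-\vartheta(2s/j))$. This function vanishes outside $(1/j,j)$ and equals $1$ on $[2/j,j/2]$. It satisfies $s|\theta_j'|+s^2|\theta_j''|\le C$ uniformly in $j$.

**Lemma 3** *Let $h\in H^2(\mathbb R^n)$ vanish on $S$. Let $u\in H^1(\mathbb R^n)$ satisfy $u\ge|\nabla h|$ and $u\not\equiv0$. Then $h_j=\theta_j(Tu)h$ belongs to $H^2$ and converges to $h$ in $H^2$. Moreover $\nabla h_j=\theta_j(u)\nabla h$ q.e. on $S$.*

*Proof* Put $\gamma=(\mathcal M|D^2h|^{7/4})^{4/7}+\mathcal M\nabla u$, which belongs to $L^2$. Put $Y=Tu$, which is positive off $S$.

The ball $B=B_{C\delta(\alpha)}(\alpha)$ contains a zero of $h$. Since $7/4>n/2$, the function $h$ differs on $B$ by at most $C\delta^2\gamma(\alpha)$ from an affine function with gradient $(\nabla h)_B$. Also $|(\nabla h)_B|\le CY(\alpha)$. Together with (6), this gives

$$|h|\le C\delta(Y+\delta\gamma),\qquad|\nabla h|\le C(Y+\delta\gamma).$$

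On the other hand, (6) gives

$$|\nabla\theta_j(Y)|+\delta|D^2\theta_j(Y)|\le C\min\{\gamma/Y,\ 1/\delta\}.$$

Multiplying these estimates, we find $|D^2h_j|\le C\gamma$ off $S$, uniformly in $j$.

The same computation shows that $\theta_j(T_\epsilon u)h$ is bounded in $H^2(\mathbb R^n)$. It converges pointwise to $h_j$ as $\epsilon\to0$, so $h_j\in H^2$.

Both $h$ and $h_j$ vanish on $S$, so their second derivatives vanish a.e. on $S$. Near any point off $S$ we have $h_j=h$ for large $j$. Dominated convergence now gives $h_j\to h$ in $H^2$. The formula for $\nabla h_j$ follows from Lemma 2 and (7). □

**Lemma 4** *Assume (H1)–(H3). Let $h\in\mathcal C$, and suppose that $\nabla h=D^2w\,\xi$ q.e. on $S$ for some $\xi\in H^1\cap L^\infty(\mathbb R^n;\mathbb R^n)$. Then*

$$Q^+(h)\le\int D^2w\,\xi\cdot\xi\,d\mu.\tag{8}$$

*Proof* *Step 1.* Suppose first that $h=\xi\cdot\nabla w+h_0$, where $\xi\in C_c^\infty(O;\mathbb R^n)$, $h_0=0$ on $S$, and $w+t_0h_0\ge0$ for some $t_0>0$. Fix $\sigma\in(0,1)$ and put

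$$h_t=\frac{1-\sigma}{t}\Big[w\circ\Big(\mathrm{id}+\frac{t\,\xi}{1-\sigma}\Big)-w\Big]+h_0 .$$

Then $w+th_t\ge\sigma w+th_0\ge0$ for small $t$. Also $h_t\to h$ in $H^2$, because $w\in H^3_{\rm loc}(O)$. By Lemma 1,

$$Q_t(h_t)\to\frac1{1-\sigma}\int D^2w\,\xi\cdot\xi\,d\mu .$$

Letting $\sigma\to0$ proves (8) in this case.

*Step 2.* Keep $\xi\in C_c^\infty(O;\mathbb R^n)$, but assume only that $h_0\in\mathcal C$ and $\nabla h_0=0$ q.e. on $S$. Extend $h_0$ to $\mathbb R^n$ and take $\eta_j$ from (P5). For a constant $\sigma>0$, the function $\eta_j(h_0+\sigma)$ vanishes on $S$ and is nonnegative near $Z$. It is therefore admissible as $h_0$ in Step 1. Let $\sigma\to0$ and then $j\to\infty$. Lower semicontinuity gives (8).

*Step 3.* In the general case let $W=\zeta\nabla w$, where $\zeta\in C_c^\infty(O)$ equals $1$ near $Z$. The field $W$ is Lipschitz, belongs to $H^2$ and vanishes on $Z$. In particular $|W|\le C\delta$. Define $R\xi=T\xi\cdot W$. By (6),

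$$|D^2R\xi|\le C\big(\mathcal M\nabla\xi+|T\xi|\,|D^2W|\big)\quad\text{off }S.\tag{9}$$

Using $T_\epsilon$ as in Lemma 3, we see that $R\xi\in H^2$. It vanishes on $Z$. By (7), $\nabla R\xi=D^2w\,\xi$ q.e. on $S$.

Choose uniformly bounded fields $\xi_j\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ converging to $\xi$ in $H^1$ and q.e. The functions $T(\xi_j-\xi)$ are uniformly bounded and tend to zero off $S$. So (9) gives $R\xi_j\to R\xi$ in $H^2$. Hence $k_j=h-R\xi+R\xi_j$ converges to $h$.

The function $k_j-\zeta\xi_j\cdot\nabla w$ belongs to $\mathcal C$, and its gradient vanishes q.e. on $S$. By Step 2, $Q^+(k_j)\le\int D^2w\,\xi_j\cdot\xi_j\,d\mu$. Now let $j\to\infty$, using (P4). □

**Theorem 1** *Assume (H1)–(H4), and let $t_j\downarrow0$.*

1. *If $h_j\rightharpoonup h$ in $H^2(A)$, then $\liminf Q_{t_j}(h_j)\ge Q(h)$.*
2. *For every $h\in H^2(A)$ there are $h_j\to h$ in $H^2(A)$ with $Q_{t_j}(h_j)\to Q(h)$.*

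*Proof* The first part is Proposition 1. It remains to show that $Q^+(h)\le Q(h)$ when $Q(h)<\infty$ and $h\neq0$. Extend $h$ to $H^2(\mathbb R^n)$ and put $h^i=\theta_i(T|\nabla h|)h$. By Lemma 3 and lower semicontinuity, it suffices to prove $Q^+(h^i)\le Q(h)$ for each fixed $i$.

For $\eta>0$ let

$$E_\eta=\{\alpha\in S:\ v(\alpha)\le\eta,\ |\nabla h(\alpha)|\ge1/i\}.$$

By Proposition 2, these sets decrease to a polar set as $\eta\downarrow0$. Outside an open set of arbitrarily small capacity, $v$ and $\nabla h$ are continuous, so the parts of the $E_\eta$ lying there are compact. It follows that $\operatorname{cap}E_\eta\to0$.

Choose $\eta_j\downarrow0$ with $\operatorname{cap}E_{\eta_j}\le4^{-j}$. Summing the capacitary potentials of these sets, we get a nonnegative $u_0\in H^1$ with $u_0\ge j$ q.e. on $E_{\eta_j}$ for every $j$. We may assume $u_0\not\equiv0$.

Put $u=|\nabla h^i|+u_0$ and $k_j=\theta_j(Tu)h^i$. Then $k_j\in\mathcal C$. By Lemma 3, $k_j\to h^i$ in $H^2$, and q.e. on $S$ we have

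$$\nabla k_j=\chi_j\nabla h,\qquad\text{where }\chi_j=\theta_i(|\nabla h|)\,\theta_j(u)\in[0,1].$$

By construction, $\chi_j=0$ q.e. on $S\cap\{v\le\eta_j\}$. With $\zeta$ as in the proof of Lemma 4, the field

$$\xi=\frac{\zeta\,\chi_j\nabla h}{\max\{v,\eta_j\}}$$

belongs to $H^1\cap L^\infty$. By Lemma 2, $D^2w\,\xi=\nabla k_j$ q.e. on $S$. Lemma 4 gives

$$Q^+(k_j)\le\int\chi_j^2\,\frac{|\nabla h|^2}{v}\,d\mu\le Q(h).$$

Letting $j\to\infty$ completes the proof. □

*Remark 1* For smooth $\xi$ supported in $O$ we have $Q(\xi\cdot\nabla w)=\int D^2w\,\xi\cdot\xi\,d\mu$. So $Q$ does not vanish on $\mathcal C$ whenever $\mu(\{v>0\})>0$. In that case the cone of nonnegative functions is not polyhedric at $w$ for $\mu$, and the polyhedric theory does not apply.

## 4 Sensitivity of solutions and multipliers

### 4.1 Problems of order four

Let $L(x,t)=f(x,t)+\int_Ag_\alpha(x,t)\,\mu(d\alpha)$. Derivatives written without an argument are taken at $(\bar x,0)$. For $z=(d,\tau)\in X\times\mathbb R$ define

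$$\mathcal Q(d,\tau)=L''(z,z)+Q(-G'z).$$

We add a Legendre condition.

- **(H5)** The form $L_{xx}$ is the sum of a coercive form and a compact form.

The passage from Theorem 1 to the next result follows the abstract schemes of [3, 6, 7].

**Theorem 2** *Assume (H1)–(H5). Then $\bar x$ is a local solution of (IP$_0$) with quadratic growth if and only if*

$$\mathcal Q(d,0)>0\quad\text{for all }d\neq0.\tag{10}$$

*Suppose that (10) holds, and fix a sufficiently small $r>0$. For small $t>0$, the problem (IP$_t$) restricted to $\|x-\bar x\|\le r$ has solutions. Each such solution $x_t$ satisfies $\|x_t-\bar x\|=O(t)$ and has a unique multiplier $\mu_t$. Moreover:*

1. *The optimal value has the expansion*
$$f(x_t,t)=f(\bar x,0)+tL_t+\tfrac12t^2\min_d\mathcal Q(d,1)+o(t^2).$$
2. *Every sequence $t_j\downarrow0$ has a subsequence along which $(x_t-\bar x)/t$ converges in norm to a minimizer of $\mathcal Q(\cdot,1)$.*
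3. *Suppose that this minimizer $\dot x$ is unique, as it is when $L_{xx}$ is positive definite. Then, as $t\downarrow0$,*
$$\frac{x_t-\bar x}t\to\dot x\ \text{ in }X,\qquad\frac{\mu_t-\mu}t\to\dot\mu\ \text{ in }H^2(A)^*,$$
*where $\dot\mu$ is the unique solution of $G_x^*\dot\mu=-L_{xx}\dot x-L_{xt}$.*

*Proof* Let $P$ be the orthogonal projection onto $\ker G_x$. The map $\Psi(x,t)=(-G(x,t),P(x-\bar x),t)$ is a $C^2$ diffeomorphism near $(\bar x,0)$. So every nearby point can be written as

$$(x,t)=\Psi^{-1}\big(\Psi(\bar x,0)+s\Psi'z\big),\qquad s>0,\quad z=(d,\tau).$$

For bounded $z$ we have $t=s\tau$ and $x=\bar x+sd+O(s^2)$. We also have exactly $-G(x,t)=w+sh$, where $h=-G'z$. Thus $x$ is feasible if and only if $Q_s(h)<\infty$. In that case, since $L_x=0$,

$$f(x,t)=f(\bar x,0)+tL_t+\tfrac12s^2\big[L''(z,z)+Q_s(h)\big]+o(s^2).\tag{11}$$

Since $G_x$ has a bounded right inverse, Theorem 1(2) gives the following. For any $z$ and any $s_j\downarrow0$ there are $z_j\to z$, with the same $\tau$, along which the bracket in (11) tends to $\mathcal Q(z)$. In particular, quadratic growth implies (10).

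Conversely, assume (10). We claim that there are $c,C>0$ such that

$$f(x,t)\ge f(\bar x,0)+tL_t+c\|x-\bar x\|^2-Ct^2\tag{12}$$

for all feasible $(x,t)$ near $(\bar x,0)$. If not, (12) fails with $c=1/j$ and $C=j$ at feasible points $(x_j,t_j)\to(\bar x,0)$. Represent these points with $\|z_j\|=1$. Since $Q_s\ge0$, formula (11) shows that $\tau_j\to0$ and that the upper limit of the bracket is at most zero.

Along a subsequence, $z_j\rightharpoonup(d,0)$. By (H5) and Theorem 1(1), $\mathcal Q(d,0)\le0$. So $d=0$. But then (H5) gives $\liminf L''(z_j,z_j)>0$, which is a contradiction. This proves (12), and with it quadratic growth.

In the coordinates given by $\Psi$, the feasible set is closed, convex and independent of $t$. By (H5), the objective is a convex function plus a compact quadratic form on a small ball. It therefore attains its minimum over the feasible part of that ball. The point $\Psi^{-1}(w,0,t)$ is feasible and has value $f(\bar x,0)+tL_t+O(t^2)$. By (12), every nearby feasible point with no larger value lies within $O(t)$ of $\bar x$. This gives the existence of $x_t$ and the estimate for it.

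Now represent $(x_t,t)$ with $s=t$. Along a subsequence, $z_t\rightharpoonup z=(d,1)$. By optimality and (11), the upper limit of the bracket is at most $\inf\mathcal Q(\cdot,1)$. By Theorem 1(1), its lower limit is at least $\mathcal Q(d,1)$. So $d$ is a minimizer and $L''(z_t,z_t)\to L''(z,z)$. By (H5), $z_t\to z$ in norm. This proves the first two assertions.

Finally, $G_x(x_t,t)$ is onto for small $t$. So the multiplier exists and is unique, and

$$\mu_t=-\big[(G_xG_x^*)^{-1}G_xf_x\big](x_t,t).$$

The right side is a $C^1$ function of $(x_t,t)$. Hence $\mu_t$ is right differentiable whenever $x_t$ is. Differentiating $f_x(x_t,t)+G_x(x_t,t)^*\mu_t=0$ gives the equation for $\dot\mu$. □

*Remark 2* The critical directions used in [8] satisfy $g_\alpha'(\bar x)d\le0$ for *all* $\alpha\in A$. For them $h=-G_xd$ is nonnegative and vanishes on $S$, so $Q(h)=0$. This explains why no envelope term appears in that paper. The term $Q$ is what is needed on the remaining critical directions.

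In both examples below, $\Omega\subset\mathbb R^n$ is a smooth bounded domain, $n\in\{2,3\}$, and the active set is a compact subset of $\Omega$. We take for $A$ the closure of a smooth subdomain, compactly contained in $\Omega$, whose interior contains the active set. The restriction map onto $H^2(A)$ is then surjective. The constraints outside $A$ are inactive near the solution.

*Example 1* Let $p,\psi\in C^\infty(\bar\Omega)$, with $\psi<0$ on $\partial\Omega$, and let $\ell\in H^{-2}(\Omega)$. Consider the plate problem

$$
\begin{aligned}
&\text{minimize } \tfrac12\int_\Omega|\Delta x|^2+\int_\Omega p\,x-t\langle\ell,x\rangle\\
&\text{subject to } x\in H_0^2(\Omega),\quad x\ge\psi .
\end{aligned}
$$

The slack $w=\bar x-\psi$ satisfies $\Delta^2w=\mu-(p+\Delta^2\psi)$. Suppose that $p+\Delta^2\psi\ge0$ near the contact set. Then (H4)(b) holds, and $L_{xx}$ is coercive. So the deflection and the contact force are differentiable in every direction $\ell$. The derivative $\dot x$ is the minimizer of

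$$\int_\Omega|\Delta d|^2-2\langle\ell,d\rangle+\int\frac{|\nabla d|^2}{\Delta(\bar x-\psi)}\,d\mu$$

over those $d\in H_0^2(\Omega)$ with $d\ge0$ on the contact set and $d=0$ on $\operatorname{supp}\mu$. The derivative of the multiplier is $\dot\mu=\Delta^2\dot x-\ell$.

*Example 2* Let $a\in C^2(\mathbb R)$ be nondecreasing, let $y_d\in C(\bar\Omega)$, and let $\nu,b>0$ be constants. Consider

$$
\begin{aligned}
&\text{minimize } \tfrac12\int_\Omega(y-y_d)^2+\tfrac\nu2\int_\Omega u^2\\
&\text{subject to } -\Delta y+a(y)=u,\quad y|_{\partial\Omega}=0,\quad y\le b+t .
\end{aligned}
$$

Take $y\in X=H^2\cap H^1_0$ as the variable. Then (H5) holds. At a Karush–Kuhn–Tucker solution for $t=0$, the slack $w=b-y$ satisfies $\Delta^2w=\mu/\nu-\varphi$, where

$$\varphi=\frac{y_d-y}{\nu}-a(y)a'(y)-2a'(y)\,v+a''(y)|\nabla w|^2 .$$

This function is in $L^2$. By Lemma 1 it is then bounded near $Z$.

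If $\alpha\in S$ and $v(\alpha)=0$, then $(v)_{B_r(\alpha)}\to0$. By upper semicontinuity, also $(|v|)_{B_r(\alpha)}\to0$. Hence (H4)(a) holds provided that

$$y_d>b+\nu\,a(b)a'(b)\quad\text{on the active set}.$$

If $a=0$ and $y_d$ is smooth, then $\varphi=(y_d-b+w)/\nu$. In that case (H4)(b) only requires $y_d\ge b$ near the active set. In both situations Theorem 2 applies, with

$$Q(h)=\int\frac{|\nabla h|^2}{u-a(b)}\,d\mu\qquad(h\in\mathcal C).$$

### 4.2 Problems of higher order

Let $\Omega=\{|\alpha|<2\}\subset\mathbb R^3$, and give $H_0^m(\Omega)$ the inner product $\langle x,y\rangle=\int\nabla^mx\cdot\nabla^my$. Consider

$$
\begin{aligned}
&\text{minimize } \tfrac12\|x\|^2-t\int_\Omega\ell\,x\\
&\text{subject to } x\in H_0^m(\Omega),\quad x\ge\psi .
\end{aligned}\tag{P$_t$}
$$

Denote the solution by $x_t$. The multiplier is $\mu_t=(-\Delta)^mx_t-t\ell$. The slack at $t=0$ satisfies $(-\Delta)^mw=\mu_0-(-\Delta)^m\psi$, so the sign condition now reads $(-\Delta)^m\psi\ge0$.

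**Theorem 3** *For every $m\ge3$ there are polynomials $\psi$ and $\ell$ with the following properties.*

1. *$\psi<0$ on $\partial\Omega$ and $(-\Delta)^m\psi>0$ on $\bar\Omega$.*
2. *The active set of (P$_0$) is a circle, and $\mu_0$ has a polynomial density with respect to arc length.*
3. *There is no sequence $t_j\downarrow0$ along which $(x_t-x_0)/t$ converges in $H_0^m$, and none along which $(\mu_t-\mu_0)/t$ converges in $H^{-m}$.*

*Proof* *Step 1: the data.* Put $z_1=\alpha_1^2+\alpha_2^2-1$ and $z_2=\alpha_3$, and let $\Sigma=\{z_1=z_2=0\}$ be the unit circle. Let

$$\alpha^*=(1,0,0),\qquad\varrho=|\alpha-\alpha^*|,\qquad\delta=\operatorname{dist}(\alpha,\Sigma)\le\varrho .$$

The polynomial $P_0=\varrho^2(z_1^2+z_2^2)$ is comparable to $\varrho^2\delta^2$ on $\bar\Omega$.

Let $\lambda$ be arc length on $\Sigma$ multiplied by $\varrho^{2m-4}$. Let $U\in H_0^m$ solve $(-\Delta)^mU=\lambda$. Up to a function smooth on $\bar\Omega$, the function $U$ is a constant multiple of $|\cdot|^{2m-3}*\lambda$. So $U\in C^4$ if $m\ge4$. If $m=3$, then $U\in C^3$, and near $\Sigma$

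$$|D^4U(\alpha)|\le C+C\int_\Sigma\frac{|\beta-\alpha^*|^2}{|\alpha-\beta|}\,ds(\beta)\le C\big(1+\varrho^2|\log\delta|\big).$$

The density of $\lambda$ is a trigonometric polynomial in the angle around the $\alpha_3$-axis. By rotational invariance, so is $U$. Near $\Sigma$ we can therefore write $U$ as a finite sum of terms $U_j^\pm(z)(\alpha_1\pm i\alpha_2)^j$, with $C^3$ coefficients. Replace each coefficient by its cubic Taylor polynomial at $z=0$ and take the real part. This gives a polynomial $J$ that agrees with $U$ to third order on $\Sigma$. Taylor's formula along the normals to $\Sigma$ yields

$$|U-J|\le C\varrho^2\delta^2\quad\text{on }\bar\Omega.$$

Now set

$$P=P_0\big(1+(-1)^{m+1}4^{-m}|\alpha|^{2m-6}\big),\qquad\psi=\kappa J-P,$$

where $\kappa>0$ will be chosen small. The polynomial $P$ has degree $2m$ and is comparable to $P_0$ on $\bar\Omega$. Its leading part, multiplied by $(-1)^{m+1}$, is nonnegative and nonzero. Hence $-(-\Delta)^mP$ is a positive constant, and $(-\Delta)^m\psi>0$ on $\bar\Omega$ for small $\kappa$.

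For small $\kappa$, the function $w=\kappa U-\psi=P+\kappa(U-J)$ satisfies

$$c\,\varrho^2\delta^2\le w\le C\varrho^2\delta^2,\tag{13}$$

with constants independent of $\kappa$. Thus $x_0=\kappa U$ and $\mu_0=\kappa\lambda$, and the first two properties hold.

Let $k=\alpha_3(4-|\alpha|^2)^m\in H_0^m$ and $\ell=(-\Delta)^mk$. Define $Q_t$ on $H_0^m$ as in Definition 1, using $w$ and $\mu_0$. The quotient $h_t=(x_t-x_0)/t$ minimizes $\|h-k\|^2+Q_t(h)$. Therefore $Q_t(h_t)\le\|k\|^2$, and

$$2\langle h_t-k,\,h_t-h\rangle\le Q_t(h)\qquad\text{for all }h\in H_0^m.\tag{14}$$

Throughout the rest of the proof we write $a=2m-3\ge3$.

*Step 2: there are $k_t\rightharpoonup k$ with $Q_t(k_t)\le C\kappa$, where $C$ is independent of $\kappa$.* Since $|k|\le C\delta\le C\varrho$, estimate (13) gives

$$-k-\frac wt\le C\min\{t\varrho^{-2},\ \varrho\}\le C_1\min\{t\varrho^{-2},\ t^{1/3}\}.$$

Take nonnegative cutoff functions $\zeta\in C_c^\infty(\Omega)$, equal to $1$ near $\Sigma$, and $\eta\in C_c^\infty(\mathbb R^3)$, equal to $1$ on the unit ball. With $R=t^{2/(3a)}$, put

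$$k_t=k+C_1\zeta\Big[t^{1/3}\eta\Big(\frac{\alpha-\alpha^*}R\Big)+\frac{2t}{\varrho^2+R^2}\Big].$$

Then $w+tk_t\ge0$ for small $t$.

The first term in the bracket has $H^m$ norm at most $Ct^{1/3}R^{-a/2}=C$. Its support shrinks to a point, so it tends to zero weakly. The second term has norm at most $CtR^{-2-a/2}=Ct^{2/3}R^{-2}$. This tends to zero because $R\ge t^{2/9}$.

Since $k=0$ on $\Sigma$, we get

$$Q_t(k_t)\le C\kappa\Big(t^{-2/3}R^a+\int_\Sigma\varrho^{2m-6}ds\Big)\le C\kappa .$$

*Step 3: if $h_t\to h$ in norm along a sequence $t\downarrow0$, then $\partial_3h(\alpha^*)=0$.* Suppose that $b=\partial_3h(\alpha^*)\ne0$. The convergence holds in $C^1$, because $m\ge3$.

Let $\alpha=\alpha^*-\epsilon t^{1/3}\operatorname{sgn}(b)\,e_3$. Feasibility and (13) give $h_t(\alpha)\ge-C\epsilon^4t^{1/3}$. For a small fixed $\epsilon$ it follows that

$$h_t(\alpha^*)\ge\big(|b|\epsilon-C\epsilon^4-o(1)\big)t^{1/3}\ge c\,t^{1/3}.\tag{15}$$

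Let $g_t(s)$ be the restriction of $h_t$ to $\Sigma$, where $s$ is arc length measured from $\alpha^*$. Then $g_t\ge0$. Since $Q_t(h_t)$ is bounded,

$$\int g_t\,|s|^{a-1}ds\le C_\kappa t .$$

Hence $h=0$ on $\Sigma$. By the trace theorem, $g_t\to0$ in $H^{m-1}(\Sigma)$.

On $H^{m-1}(-1,1)$, the expression $\int|g||s|^{a-1}ds+\|g^{(m-1)}\|_{L^2}$ is an equivalent norm. Scaling gives, for $0<R\le1$,

$$|g(0)|\le C\Big(R^{-a}\int_{-R}^R|g|\,|s|^{a-1}ds+R^{a/2}\|g^{(m-1)}\|_{L^2}\Big).$$

Apply this to $g_t$ with $R=Kt^{2/(3a)}$, for a fixed $K$. We obtain

$$h_t(\alpha^*)\le\big(C_\kappa K^{-a}+K^{a/2}o(1)\big)t^{1/3}.$$

For large $K$ this contradicts (15).

*Step 4: conclusion.* Suppose that $h_t\to h$ in norm along some sequence. Insert $k_t$ in (14) and pass to the limit. Step 2 gives $2\|h-k\|^2\le C\kappa$.

On the other hand, $\partial_3k(\alpha^*)=3^m$, while $\partial_3h(\alpha^*)=0$ by Step 3. The embedding of $H_0^m$ into $C^1$ gives $\|h-k\|\ge c_m>0$, with $c_m$ independent of $\kappa$. For small $\kappa$ this is impossible.

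Finally, $(\mu_t-\mu_0)/t=(-\Delta)^m(h_t-k)$, and $(-\Delta)^m$ is an isomorphism of $H_0^m$ onto $H^{-m}$. This proves the assertion for the multipliers. □

*Remark 3* In this example $\Delta w$ is comparable to $\varrho^2$ on $\Sigma$. So $\int|\nabla k|^2/\Delta w\,d\mu_0$ is finite, and the only degenerate contact point $\alpha^*$ carries no mass. For $m=2$ a single point is polar and has no effect. For $m\ge3$ it does have an effect: the difference quotients remain bounded but lose compactness.

**Corollary 1** *Fix $m\ge1$. The following statements about (P$_t$) are equivalent.*

1. *$x_t$ and $\mu_t$ are right differentiable at $t=0$, in $H_0^m$ and $H^{-m}$ respectively, for all $\psi,\ell\in C^\infty(\bar\Omega)$ with $\psi<0$ on $\partial\Omega$ and $(-\Delta)^m\psi\ge0$ in $\Omega$.*
2. *$m\le2$.*

*Proof* The case $m=1$ is Mignot's theorem [15], and the case $m=2$ is Example 1. For $m\ge3$ apply Theorem 3. □
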